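# Order-optimal inertial factors in [0,1] for the relaxed Tseng method with arbitrarily small relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxed inertial Tseng method for a solvable monotone inclusion in a real Hilbert space. The method starts from rest, the relaxation factors $\tau_n\in(0,1]$ are prescribed, and the inertial factors are chosen in prescribed intervals $[0,\bar\theta_n]\subseteq[0,1]$. From these data we compute an integer $K_N$. We give a planar linear problem, depending on $K_N$, on which each of the first $N$ residuals is at least $1/(7\sqrt{K_N})$ times the initial distance to the solution. This holds for every admissible choice of inertial factors, adaptive or not. An explicit restart rule attains this order for the smallest of the first $N$ residuals, with an explicit constant when the initial step size is small enough. For $\bar\theta_n\equiv1$, the rule converges weakly for every relaxation sequence. Nondecreasing inertial factors in $[0,1]$ can guarantee convergence to a solution if and only if $\limsup\tau_n^{1/n}=1$.

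**Keywords** Monotone inclusion problem · Relaxed inertial method · Lower bound · Restart · Weak convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $H$ be a real Hilbert space. An operator $B:H\to2^H$ is monotone if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is maximal monotone if it also has no proper monotone extension. Its resolvent $J^B_\lambda=(I+\lambda B)^{-1}$, $\lambda>0$, is then a single-valued map on $H$. Given such a $B$ and a monotone $L$-Lipschitz operator $A:H\to H$, we consider the problem

$$\text{find }x\in H\text{ with }0\in(A+B)x,\tag{1.1}$$

whose solution set is denoted by $\Omega$.

The forward-backward method [10] can fail on (1.1) when $A$ is not cocoercive. Tseng [18] repaired this with a second forward step. Adding relaxation and the inertial extrapolation of Polyak [16] and Alvarez and Attouch [1] gives

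$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=J^B_{\lambda_n}(w_n-\lambda_nAw_n),\\ z_n=y_n+\lambda_n(Aw_n-Ay_n),\\ x_{n+1}=(1-\tau_n)w_n+\tau_nz_n.\end{cases}\tag{1.2}$$

Here $\lambda_1>0$, $\mu\in(0,1)$ and

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},\tag{1.3}$$

with $\lambda_{n+1}=\lambda_n$ if $Aw_n=Ay_n$. This scheme was analysed by Boţ, Sedlmayer and Vuong [5]. See [11, 12] for more general frameworks.

The inertial factor is often chosen on-line, from the iterates, in a fixed interval $[0,\theta]$ with $\theta<1$. Following Dong [6], Mzimela, Izuchukwu, Mebawondu and Narain [13] instead fix $\{\tau_n\}$ first and compute an upper bound for $\theta_n$ from it. Their bounds ensure that, for some $\epsilon>0$,

$$\Big(\frac1{\tau_n}-1\Big)(1-\theta_{n+1})\ge\theta_{n+1}(1+\theta_{n+1})+\Big(\frac1{\tau_{n+1}}-1\Big)\theta_{n+1}(1-\theta_{n+1})+\epsilon.\tag{1.4}$$

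Their weak convergence theorem also requires $0=\theta_1\le\theta_2\le\cdots$ and $\liminf\tau_n>0$. They leave linear convergence for future work.

In the weak convergence theorems of [5, 11, 12, 13], the inertial factors stay away from $1$. The closest work on vanishing relaxation is that of Attouch and Cabot [2, 3] on forward-backward and proximal methods. They let $\theta_n\to1$ and admit relaxation factors of order $n^{-2}$. We know of no earlier result that covers all relaxation sequences.

We ask how much inertia can achieve once $\{\tau_n\}\subset(0,1]$ is given. Suppose that $\theta_1=0$ and $0\le\theta_n\le\bar\theta_n\le1$. The answer is governed by an integer $K_N$, computed from $\{\tau_n\}$ and $\{\bar\theta_n\}$ by a scalar recursion.

1. For each $N$ there is a planar problem on which, for all admissible inertial factors,
$$\min_{n\le N}\|w_n-y_n\|\ge\frac{\operatorname{dist}(x_1,\Omega)}{7\sqrt{K_N}}$$
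(Theorem 4.5). When $\lambda_1L\le\mu$, a restart rule matches this bound within the factor $14/\sqrt{1-\mu^2}$ on every solvable problem (Theorem 4.2).
2. If $\bar\theta_n\equiv1$, the restart rule converges weakly without any further condition on $\{\tau_n\}$. For example, the optimal order in item 1 is then $(\log N)^{-1/2}$ for $\tau_n=n^{-2}$ and $(\log\log N)^{-1/2}$ for $\tau_n=n^{-3}$.
3. If the inertial factors must be nondecreasing but need not obey (1.4), the condition $\liminf\tau_n>0$ can be weakened to $\limsup\tau_n^{1/n}=1$, and no further (Theorem 4.7).

Planar rotations are classical test problems. Gu and Yang [8] used them to show that their $N^{-1/2}$ bound for the proximal point method is tight. Lower bounds of that order for stationary multi-step methods appear in [7]. Our bound allows arbitrary relaxation, and one rotation serves for all inertial sequences, so rules that inspect the iterates are covered. This is special to the form of (1.2). For general adaptive combinations of proximal iterates, a single rotation is easy and the optimal order is $1/N$ [9].

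Resetting momentum is also a known idea. See [15] for convex minimization, [17] for frictionless dynamics, and [14] for non-conservative vector fields. Our reset times depend only on $\{\tau_n\}$ and $\{\bar\theta_n\}$.

Section 2 collects basic facts, and Sect. 3 defines $K_N$ and the restart rule. Section 4 proves the upper and lower bounds. Section 5 works out examples, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, (1.2)–(1.3) is run without a stopping test, with $x_0=x_1$, $\theta_1=0$, $\theta_n\in[0,1]$ and $\tau_n\in(0,1]$. Empty products equal $1$, and for integers $m\le k$ we write $[m,k]=\{m,\dots,k\}$. Put

$$d_n=x_n-x_{n-1},\quad g_n=w_n-z_n,\quad r_n=\|w_n-y_n\|,\quad \mu_n=\frac{\mu\lambda_n}{\lambda_{n+1}},\quad D_n=\operatorname{dist}(x_n,\Omega).$$

The residual $r_n$ is the stopping criterion used in [13]. From (1.2),

$$d_{n+1}=\theta_nd_n-\tau_ng_n.\tag{2.1}$$

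Define $a_{mn}=\sum_{l=m}^n\theta_m\cdots\theta_l$ and $h_{jn}=\tau_j\sum_{l=j}^n\theta_{j+1}\cdots\theta_l$. Both are nonnegative and nondecreasing in $n$. Solving (2.1), summing, and using $w_n=x_{n+1}+\tau_ng_n$, we obtain for $m\le n$

$$x_{n+1}=x_m+a_{mn}d_m-\sum_{j=m}^nh_{jn}g_j,\qquad w_n=x_m+a_{mn}d_m-\sum_{j=m}^{n-1}h_{jn}g_j.\tag{2.2}$$

**Lemma 2.1** (Opial; [4, Lemma 2.47]) *Let $\emptyset\ne C\subseteq H$. Suppose that $\lim\|u_n-p\|$ exists for every $p\in C$ and that all weak sequential cluster points of $\{u_n\}$ lie in $C$. Then $\{u_n\}$ converges weakly to a point of $C$.*

**Lemma 2.2** ([4, Corollary 25.5 and Proposition 20.38]) *The operator $A+B$ is maximal monotone. In particular, if $v_n\in(A+B)y_n$, $v_n\to0$ and $y_n\rightharpoonup y$, then $y\in\Omega$.*

The next estimates are standard [5, 13, 18].

**Lemma 2.3** *We have $\inf\lambda_n>0$ and $\mu_n\to\mu$. If $\lambda_1L\le\mu$, then $\mu_n\equiv\mu$. Moreover, $g_n\in\lambda_n(A+B)y_n$, $\|g_n\|\le(1+\mu_n)r_n$, and*

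$$2\langle g_n,w_n-p\rangle\ge\|g_n\|^2+(1-\mu_n^2)r_n^2\qquad\forall p\in\Omega.\tag{2.3}$$

*Proof* The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. This gives the assertions on $\lambda_n$ and $\mu_n$. The inclusion follows from $g_n=w_n-y_n-\lambda_n(Aw_n-Ay_n)$ and the definition of $y_n$. By (1.3), $\|g_n-(w_n-y_n)\|\le\mu_nr_n$, which bounds $\|g_n\|$. Squaring this inequality and using $\langle g_n,y_n-p\rangle\ge0$ gives (2.3). □

## 3 Proposed method

**Assumption 3.1** The operator $A$ is monotone and $L$-Lipschitz, $B$ is maximal monotone, and $\Omega\ne\emptyset$.

**Assumption 3.2** Sequences $\{\tau_n\}\subset(0,1]$ and $\{\bar\theta_n\}\subset[0,1]$ are given. Inertial factors are called *admissible* if $\theta_1=0$ and $0\le\theta_n\le\bar\theta_n$ for all $n$.

For an interval $I=[m,k]$, put

$$M(I)=M(m,k)=\sum_{m\le j\le l\le k}\tau_j\,\bar\theta_{j+1}\cdots\bar\theta_l .$$

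Call $I$ *light* if $M(I)\le1$. Singletons are light, and so are subintervals of light intervals. Define

$$K_N=\text{the least number of light intervals that partition }[1,N].\tag{3.1}$$

**Algorithm 3.3** *Relaxed inertial Tseng method with restarts.*

**Step 0:** Choose $x_0=x_1\in H$, $\lambda_1>0$ and $\mu\in(0,1)$. Set $n=1$.

**Step 1:** If $n\ge2$ and $b_{n-1}+\bar\theta_nv_{n-1}+\tau_n\le1$, set

$$\theta_n=\bar\theta_n,\qquad v_n=\bar\theta_nv_{n-1}+\tau_n,\qquad b_n=b_{n-1}+v_n.$$

Otherwise *restart*: set $\theta_n=0$ and $v_n=b_n=\tau_n$.

**Step 2:** Compute $x_{n+1}$ and $\lambda_{n+1}$ from (1.2)–(1.3). Increase $n$ by one and return to Step 1.

**Remark 3.4** (1) The inertial factors do not depend on the iterates.

(2) Let $1=m_1<m_2<\cdots$ be the restart times. From time $m_i$ until the next restart, $b_n=M(m_i,n)$. Hence $m_{i+1}$ is the least $n$ with $M(m_i,n)>1$, if there is one.

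(3) If $\bar\theta_n\equiv1$, then $M(m,k)=\sum_{j=m}^k(k+1-j)\tau_j\ge(k+1-m)\tau_m$. There are then infinitely many restarts.

**Lemma 3.5** *Let $I_1,\dots,I_K$ be the partition of $[1,N]$ into intervals beginning at the restart times. Then $K=K_N$, and*

$$K_N-1\le3\sum_{i=1}^{K}M(I_i)\le3M(1,N),\tag{3.2}$$

$$\sum_{n\le N}\tau_n\le K_N\le1+2\Big(N\sum_{n\le N}\tau_n\Big)^{1/2}.\tag{3.3}$$

*Proof* Each $I_i$ is light, and no light interval contains two restart times. Hence $K=K_N$. If $i<K$ and $I_i=[m,k]$, then

$$1<M(m,k+1)=b_k+\bar\theta_{k+1}v_k+\tau_{k+1}\le2M(I_i)+M(I_{i+1}).$$

Summing over $i<K$ gives the first inequality in (3.2). The second holds because the $M(I_i)$ use disjoint sets of terms of $M(1,N)$.

A light interval $I$ has $\sum_{j\in I}\tau_j\le1$, which gives the first inequality in (3.3). For the second, note that

$$1<M(m_i,m_{i+1})\le2(m_{i+1}-m_i)\sum_{j=m_i}^{m_{i+1}}\tau_j\qquad(i<K).$$

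Take square roots, sum over $i<K$, and apply the Cauchy–Schwarz inequality, noting that each $\tau_j$ occurs at most twice. □

## 4 Convergence analysis

We begin with an energy estimate that serves both for Algorithm 3.3 and for nondecreasing inertia. Put

$$t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots,\qquad s_n=\tau_nt_{n+1},\qquad q_n=1-\frac1{t_{n+1}}.$$

Let $c_{jj}=1$, and let $c_{ij}=c_{ji}=q_iq_{i+1}\cdots q_j$ for $i<j$. The weights $t_n$ and the condition $\sum s_n=\infty$ come from Attouch and Cabot [2, 3]. The auxiliary point $u_n$ below is familiar from the analysis of accelerated gradient methods.

**Lemma 4.1** *Let Assumption 3.1 hold. Suppose that every $t_n$ is finite and that*

$$\sum_{i\ge1}c_{ij}s_i\le1\qquad\forall j\ge1.\tag{4.1}$$

*Put $u_n=x_n+(t_n-1)d_n$. Then, for all $p\in\Omega$ and $N\ge1$,*

$$\|u_{N+1}-p\|^2+\sum_{n=1}^N(1-\mu_n^2)s_nr_n^2\le\|x_1-p\|^2,\tag{4.2}$$

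*and $\sum s_nr_n^2<\infty$. If also $\sum s_n=\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* Put $e_n=u_n-x_n$, so that $e_1=0$. From $t_n=1+\theta_nt_{n+1}$ and (2.1), we get $t_{n+1}d_{n+1}=e_n-s_ng_n$. It follows that

$$u_{n+1}=u_n-s_ng_n,\qquad e_{n+1}=q_n(e_n-s_ng_n),\qquad u_n-w_n=q_ne_n=-\sum_{i<n}c_{in}s_ig_i.\tag{4.3}$$

**Claim 1:** Inequality (4.2) holds, $\sum s_nr_n^2<\infty$, and $\lim\|u_n-p\|$ exists.

By (4.3) and (2.3),

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-s_n\|g_n\|^2-(1-\mu_n^2)s_nr_n^2+\omega_n,\tag{4.4}$$

where $\omega_n=s_n^2\|g_n\|^2+2\sum_{i<n}c_{in}s_is_n\|g_i\|\|g_n\|$. Using $2ab\le a^2+b^2$ and (4.1), we obtain

$$\sum_{n\le N}\omega_n=\sum_{i,j\le N}c_{ij}s_is_j\|g_i\|\|g_j\|\le\sum_{j\le N}s_j\|g_j\|^2.$$

Summing (4.4) gives (4.2). Since $\mu_n\to\mu<1$, the series $\sum s_nr_n^2$ converges. Hence so do $\sum s_n\|g_n\|^2$ and $\sum\omega_n$. For large $n$, (4.4) gives $\|u_{n+1}-p\|^2\le\|u_n-p\|^2+\omega_n$, so the limit exists.

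**Claim 2:** $e_n\to0$.

By (4.3), $e_{n+1}=-\sum_{i\le n}q_i\cdots q_ns_ig_i$. Since $q_i\cdots q_n\le c_{in}$, the Cauchy–Schwarz inequality and (4.1) give

$$\|e_{n+1}\|^2\le\sum_{i\le n}q_i\cdots q_n\,s_i\|g_i\|^2.$$

For fixed $i$, the product $q_i\cdots q_n=\theta_{i+1}\cdots\theta_{n+1}t_{n+2}/t_{i+1}$ tends to $0$, because its numerator is a tail of the convergent series $t_{i+1}$. Dominated convergence proves the claim.

**Claim 3:** If $\sum s_n=\infty$, every weak sequential cluster point of $\{u_n\}$ lies in $\Omega$.

By (4.1), $s_j\le1$. So for each $n$ there is $n'\ge n$ with $1\le\sum_{j=n}^{n'}s_j\le2$. Let $j(n)$ minimize $r_j$ over $[n,n']$. Then

$$r_{j(n)}^2\le\sum_{j\ge n}s_jr_j^2\to0,\qquad\|u_{j(n)}-u_n\|^2\le2\sum_{j\ge n}s_j\|g_j\|^2\to0.$$

With Claim 2 and (4.3), this gives $y_{j(n)}-u_n\to0$. Also $g_{j(n)}/\lambda_{j(n)}\to0$, so Lemmas 2.2 and 2.3 prove the claim.

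By Lemma 2.1, $\{u_n\}$ converges weakly to a point of $\Omega$. By Claim 2, so does $\{x_n\}$. □

**Theorem 4.2** *Let $\{x_n\}$ be generated by Algorithm 3.3 under Assumptions 3.1 and 3.2.*

*(a) If $K_N\to\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$, and $\min_{n\le N}r_n=O(K_N^{-1/2})$. When $\bar\theta_n\equiv1$, this applies to every sequence $\{\tau_n\}\subset(0,1]$.*

*(b) If $\lambda_1L\le\mu$, then for every $N$,*

$$\min_{n\le N}r_n\le\frac{2D_1}{\sqrt{(1-\mu^2)K_N}}.$$

*(c) If $\lambda_1L\le\mu$ and the error bound $\operatorname{dist}(w_n,\Omega)\le\kappa r_n$ holds for some $\kappa>0$ and all $n$, then*

$$D_{N+1}\le\exp\Big(-\frac{(1-\mu^2)(K_N-1)}{6(\kappa+2)^2}\Big)D_1.$$

*Proof* (a) There are infinitely many restarts, so every $t_n$ is finite. Consider a block $I=[m_i,k]$ with $k=m_{i+1}-1$. Since $\theta_{k+1}=0$, we have $q_k=0$ and $s_j=h_{jk}$ for $j\in I$. Thus $\sum_{j\in I}s_j=M(I)\le1$, and $c_{jl}=0$ when $j$ and $l$ lie in different blocks. This proves (4.1).

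By (3.2) and the monotonicity of $h_{jn}$ in $n$, we have $\sum_{n\le N}s_n\ge(K_N-1)/3$. Lemma 4.1 now gives both conclusions. The last assertion follows from Remark 3.4 (3).

(b) Let $I=[m,k]$ be one of the intervals of Lemma 3.5. As $\theta_m=0$, iterations $m,\dots,k$ are the beginning of a run started from rest at $x_m$. Continue that run with zero inertia after time $k$. It satisfies (4.1), as in (a), and has $u_{k+1}=x_{k+1}$. Taking the infimum over $p$ in (4.2) gives

$$D_{k+1}^2+(1-\mu^2)Q(I)\le D_m^2,\qquad Q(I):=\sum_{j\in I}h_{jk}r_j^2.\tag{4.5}$$

Let $r=\min_{n\le N}r_n$, so that $Q(I)\ge M(I)r^2$. Summing (4.5) and using (3.2) gives $(1-\mu^2)(K_N-1)r^2\le3D_1^2$. Also, (2.3) with $n=1$ gives $(1-\mu^2)r^2\le D_1^2$. Adding these two inequalities proves (b).

(c) Write $M=M(I)\le1$ and $Q=Q(I)$. Choose $j\in I$ with $r_j^2\le Q/M$. By (2.2) with $\theta_m=0$,

$$\|w_j-x_m\|\le\sum_{l\in I}h_{lk}\|g_l\|\le2\sqrt{MQ}\le2\sqrt{Q/M}.$$

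Hence $D_m\le(\kappa+2)\sqrt{Q/M}$, and (4.5) yields

$$D_{k+1}^2\le\exp\Big(-\frac{(1-\mu^2)M}{(\kappa+2)^2}\Big)D_m^2.$$

Combine these inequalities over $I_1,\dots,I_K$ and use (3.2). □

We now show that no admissible inertial factors do essentially better.

**Example 4.3** Fix $\kappa>3$, and define $\alpha\in(0,\pi/4)$ by $\sin\alpha=\sigma:=1/\kappa$. Put $\beta=\tan\alpha$. On $H=\mathbb C\cong\mathbb R^2$, let

$$A=0,\qquad Bx=-\mathrm i\,\frac{\beta}{\lambda_1}\,x,\qquad x_1\ne0.$$

Assumption 3.1 holds with any $L>0$, and $\Omega=\{0\}$. We have $\lambda_n\equiv\lambda_1$ and $z_n=y_n=(\cos\alpha)e^{\mathrm i\alpha}w_n$. With $\zeta=\mathrm i\sigma e^{\mathrm i\alpha}$, this gives

$$g_n=-\zeta w_n,\qquad x_{n+1}=(1+\tau_n\zeta)w_n,\qquad|w_n|=\kappa r_n.\tag{4.6}$$

In particular, the error bound of Theorem 4.2 (c) holds with this $\kappa$.

Inertia can carry an iterate a long way within one light interval. The next lemma shows that the velocity nevertheless cannot be aimed at the solution. Let

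$$\mathcal C=\{Re^{\mathrm i\phi}:R\ge0,\ 0\le\phi\le\pi/2+\alpha\}=\{\xi:\operatorname{Im}\xi\ge0,\ \operatorname{Re}\xi+\beta\operatorname{Im}\xi\ge0\}.$$

This convex cone contains $1$ and $\zeta$. Its elements satisfy $\operatorname{Re}\xi\ge-\sigma|\xi|$.

**Lemma 4.4** *In Example 4.3, for any inertial factors in $[0,1]$, we have $x_n\ne0$ and $\xi_n:=d_n/x_n\in\mathcal C$ for all $n\ge1$. Moreover, $\operatorname{Im}\xi_n>0$ for $n\ge2$.*

*Proof* Let $\xi\in\mathcal C$, and write $1+\xi=Re^{\mathrm i\phi}$ with $0\le\phi\le\pi/2+\alpha$. Then

$$1\le R(\cos\phi+\beta\sin\phi)\le R(1+\beta\phi)\le Re^{\beta\phi}.\tag{4.7}$$

We argue by induction, starting from $\xi_1=0$. By (4.6),

$$x_{n+1}/x_n=(1+\tau_n\zeta)(1+\theta_n\xi_n).$$

Both factors satisfy (4.7). The first lies on the segment from $1$ to $(\cos\alpha)e^{\mathrm i\alpha}$ and has argument in $(0,\alpha]$. Therefore

$$x_{n+1}/x_n=Re^{\mathrm i\phi},\qquad0<\phi\le\pi/2+2\alpha<\pi,\qquad R\ge e^{-\beta\phi}.$$

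The function $e^{\beta\phi}(\cos\phi-\beta\sin\phi)$ equals $1$ at $0$. Its derivative is $-(1+\beta^2)e^{\beta\phi}\sin\phi$, which is nonpositive on $[0,\pi]$. Hence $\cos\phi-\beta\sin\phi\le R$. Since $\xi_{n+1}=1-R^{-1}e^{-\mathrm i\phi}$, we conclude that

$$\operatorname{Im}\xi_{n+1}=\frac{\sin\phi}R>0,\qquad\operatorname{Re}\xi_{n+1}+\beta\operatorname{Im}\xi_{n+1}=1-\frac{\cos\phi-\beta\sin\phi}R\ge0.\qquad\square$$

**Theorem 4.5** *Let Assumption 3.2 hold. In Example 4.3, for all admissible inertial factors and all $N\ge1$,*

$$|x_{N+1}|\ge\Big(1-\frac4{(\kappa-1)^2}\Big)^{K_N}|x_1|.\tag{4.8}$$

*For a given $N$, the choice $\kappa=1+4\sqrt{K_N}$ gives, for all admissible inertial factors,*

$$\min_{n\le N}r_n\ge\frac{D_1}{7\sqrt{K_N}}.\tag{4.9}$$

*Proof* Put $\delta=\sigma/(1-\sigma)=1/(\kappa-1)$, so that $\sigma<\delta<1/2$. By (3.1), inequality (4.8) follows from the next claim.

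**Claim:** If $[m,k]$ is light, then $|x_{k+1}|\ge(1-4\delta^2)|x_m|$.

For fixed inertial factors the recursion is complex-linear, so we may divide all iterates by $x_m$. Then $x_m=1$ and $d_m=\xi_m\in\mathcal C$. Admissibility gives $\sum_{j=m}^nh_{jn}\le M(m,k)\le1$ for $n\in[m,k]$. Put

$$E=\max_{m\le j\le k}|w_j-1|,\qquad\eta=a_{mk}\xi_m+\zeta\sum_{j=m}^kh_{jk}\in\mathcal C.$$

Then $a_{mk}|\xi_m|\le|\eta|+\sigma$. The second formula in (2.2) gives

$$E\le a_{mk}|\xi_m|+\sigma(1+E),\qquad\text{so}\qquad E\le\frac{|\eta|+2\sigma}{1-\sigma}.$$

The first formula in (2.2) now gives

$$|x_{k+1}-(1+\eta)|=\Big|\zeta\sum_{j=m}^kh_{jk}(w_j-1)\Big|\le\sigma E\le\delta(|\eta|+2\sigma).\tag{4.10}$$

Since $\eta\in\mathcal C$,

$$|1+\eta|^2\ge1-2\sigma|\eta|+|\eta|^2=(1-\sigma^2)+(|\eta|-\sigma)^2.$$

Applying the Cauchy–Schwarz inequality with the unit vector $(\sqrt{1-\delta^2},\delta)$, we get

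$$|1+\eta|\ge\sqrt{1-\delta^2}\sqrt{1-\sigma^2}+\delta(|\eta|-\sigma).\tag{4.11}$$

The terms containing $|\eta|$ cancel when (4.10) is subtracted from (4.11). Thus

$$|x_{k+1}|\ge\sqrt{1-\delta^2}\sqrt{1-\sigma^2}-3\delta\sigma\ge1-4\delta^2,$$

which proves the claim.

Now let $\kappa=1+4\sqrt{K_N}\le5\sqrt{K_N}$ and $n\le N$. Since $|1+\tau_n\zeta|\le1$, (4.6) gives $\kappa r_n\ge|x_{n+1}|$. By (4.8), $K_n\le K_N$ and Bernoulli's inequality, $|x_{n+1}|\ge\frac34|x_1|$. Hence $r_n\ge3D_1/(20\sqrt{K_N})$, which implies (4.9). □

**Remark 4.6** (1) The problem in Theorem 4.5 does not depend on the inertial factors. The bound therefore applies to every rule that produces admissible factors, even one that knows the solution. As $A=0$, it also applies to relaxed inertial proximal and forward-backward methods with a constant step size.

(2) By Theorems 4.2 (a) and 4.5, admissible factors that guarantee weak convergence to a solution exist if and only if $K_N\to\infty$.

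(3) For $\kappa\ge4$ and $K_N\ge2$, the exponents in Theorem 4.2 (c) and in (4.8) both have order $K_N/\kappa^2$, up to constants depending on $\mu$.

(4) By (3.3) and (4.8), R-linear convergence to the solution in Example 4.3 requires

$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}\tau_n>0.$$

Under the hypotheses of Theorem 4.2 (c), this condition is also sufficient for R-linear decay of $D_n$, even with $\bar\theta_n\equiv0$.

We turn to nondecreasing inertial factors.

**Theorem 4.7** *For $\{\tau_n\}\subset(0,1]$, the following are equivalent.*

*(a) $\limsup\tau_n^{1/n}=1$.*

*(b) There is a sequence $0=\theta_1\le\theta_2\le\cdots$ in $[0,1)$, depending only on $\{\tau_n\}$, for which (1.2)–(1.3) converges weakly to a point of $\Omega$ from every starting point, whenever Assumption 3.1 holds.*

*(c) For some $\kappa>3$ and some convergent sequence $\{\theta_n\}\subset[0,1]$, the iterates in Example 4.3 tend to $0$.*

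*Proof* Clearly (b) implies (c).

**Claim 1:** (c) implies (a).

Suppose that $\limsup\tau_n^{1/n}<1$, that $\theta_n\to\theta$, and that $x_n\to0$ in Example 4.3.

**Case 1:** $\theta<1$. Then $\sup t_n<\infty$. Take $\bar\theta_n=\theta_n$, so that $M(1,N)\le\sum_j\tau_jt_{j+1}<\infty$. By (3.2), $K_N$ is bounded, and (4.8) contradicts $x_n\to0$.

**Case 2:** $\theta=1$. Choose $m\ge2$ with $\theta_n>0$ for $n\ge m$, and put $\pi_n=\theta_m\cdots\theta_n$. Then $\pi_n^{1/n}\to1$, so $\sum\tau_n/\pi_n<\infty$. By (2.1) and (4.6),

$$\frac{d_{n+1}}{\pi_n}=d_m+\zeta\sum_{j=m}^n\frac{\tau_jw_j}{\pi_j}.$$

Since $\{w_j\}$ is bounded, $|d_{n+1}|\le C\pi_n$ for some $C>0$.

Consider the angular momentum $\Lambda_n=\operatorname{Im}(\bar x_nd_n)=|x_n|^2\operatorname{Im}\xi_n$. By Lemma 4.4, $\Lambda_m>0$ and $\operatorname{Re}\xi_n\ge-\beta\operatorname{Im}\xi_n$. Since $\zeta=-\sigma^2+\mathrm i\sigma\cos\alpha$,

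$$\begin{aligned}\Lambda_{n+1}=\operatorname{Im}(\bar x_nx_{n+1})&=|x_n|^2\big[(1-\sigma^2\tau_n)\theta_n\operatorname{Im}\xi_n+\tau_n\sigma\cos\alpha\,(1+\theta_n\operatorname{Re}\xi_n)\big]\\&\ge(1-2\sigma^2\tau_n)\theta_n\Lambda_n.\end{aligned}$$

As $\sum\tau_n<\infty$ and $2\sigma^2<1$, it follows that $\Lambda_{n+1}\ge c\pi_n$ for some $c>0$. But $\Lambda_{n+1}\le|x_{n+1}||d_{n+1}|$, so $|x_{n+1}|\ge c/C$. This is again a contradiction.

**Claim 2:** (a) implies (b).

If $\sum\tau_n=\infty$, Lemma 4.1 applies with $\theta_n\equiv0$. Assume therefore that $\sum\tau_n<\infty$, and choose $J_0\ge1$ with $\sum_{j>J_0}\tau_j<1/10$.

We construct integers $J_0<J_1<\cdots$ and sequences $0=\theta^{(0)}\le\theta^{(1)}\le\cdots$. Each $\theta^{(k)}$ will be nondecreasing, zero on $[1,J_0+1]$, and eventually equal to a constant below $1$. With $P_l=[J_{l-1}+1,J_l]$, the quantities $s_j,q_j$ of $\theta^{(k)}$ will satisfy

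$$\sum_{j\in P_l}s_j<\frac15,\qquad\prod_{j\in P_l}q_j<\frac12\qquad(1\le l\le k),\tag{4.12}$$

$$\sum_{j>J_k}s_j<\frac1{10},\qquad\sum_{j\ge1}s_j\ge\frac k{10}.\tag{4.13}$$

These conditions hold for $k=0$. Suppose that they hold for $\theta=\theta^{(k)}$, and choose $n_k>J_k+1$ such that $\theta_n=\gamma<1$ for all $n\ge n_k$. For $m>n_k$, put

$$\nu_j=\prod_{j<l<m}\theta_l,\qquad\Delta=\frac1{10\sum_j\tau_j\nu_j}\in\Big(0,\frac1{10\tau_m}\Big].$$

For all $n\ge m$, replace $\theta_n$ by the number $\gamma'\in(\gamma,1)$ defined by

$$\frac1{1-\gamma'}=\frac1{1-\gamma}+\Delta.$$

This increases each $t_{j+1}$ by $\Delta\nu_j$, and so increases $\sum s_j$ by exactly $1/10$. For $j\le J_k$,

$$\Delta\nu_j\le\frac{\gamma^{m-n_k}}{10\tau_m}.$$

By (a), the right side is arbitrarily small for suitable $m$. The finitely many strict inequalities (4.12) depend continuously on the $t_{j+1}$ with $j\le J_k$, so we can choose $m$ so that they persist. Call the resulting sequence $\theta^{(k+1)}$. It has $\sum_{j>J_k}s_j<1/5$, and $q_j=\gamma'<1$ for large $j$. Any sufficiently large $J_{k+1}$ therefore completes the induction.

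Let $\theta_n=\lim_k\theta_n^{(k)}$. Each term changes only finitely often, so this is a nondecreasing sequence in $[0,1)$. By monotone convergence, its weights $t_n$ are the increasing limits of those of $\theta^{(k)}$. Hence (4.12) holds for all $l$ with non-strict inequalities, every $t_n$ is finite, and $\sum s_j=\infty$ by (4.13).

It remains to check (4.1). For $j\le J_0$ we have $t_{j+1}=1$ and $q_j=0$, so the sum in (4.1) equals $\tau_j\le1$. Now let $j\in P_k$. Then $c_{ij}=0$ for $i\le J_0$. For $i\in P_l$ with $l\ne k$, the product $c_{ij}$ runs over at least $|k-l|-1$ whole intervals, so $c_{ij}\le2^{1-|k-l|}$. Thus

$$\sum_ic_{ij}s_i\le\frac15\Big(1+2\sum_{d\ge1}2^{1-d}\Big)=1,$$

and Lemma 4.1 gives (b). □

## 5 Examples

The following examples are computed analytically. We write $f\asymp g$ when $f/g$ stays between two positive constants.

**Example 5.1** *Inertia bounded away from one.* Let $\bar\theta_n\equiv\theta<1$, as in the usual on-line rules. By (3.2) and (3.3),

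$$\sum_{n\le N}\tau_n\le K_N\le1+\frac3{1-\theta}\sum_{n\le N}\tau_n.$$

So no such rule improves the worst-case order of the method without inertia. If $\sum\tau_n<\infty$, all such rules fail on Example 4.3.

**Example 5.2** *Inertia in $[0,1]$.* Let $\bar\theta_n\equiv1$ and $\tau_n=n^{-a}$ with $a\ge0$. An interval of length $\ell$ starting at $m$ has $M=\sum_{j=0}^{\ell-1}(\ell-j)(m+j)^{-a}$. Hence

$$\tfrac12(2m)^{-a}\ell\min\{\ell,m\}\le M\le m^{-a}\ell^2.$$

For $a>1$ we also have $M\le\ell\sum_{j\ge m}j^{-a}=O(\ell m^{1-a})$. The restart times therefore satisfy

$$m_{i+1}-m_i\asymp m_i^{\max\{a/2,\,a-1\}}.$$

For $a<2$, the increments of $m_i^{1-a/2}$ have order one. For $a=2$, the same holds for $\log m_i$. For $a>2$, we have $\log m_{i+1}=(a-1)\log m_i+O(1)$.

For $\tau_n=2^{-n}$, we have $\ell2^{-m}\le M\le\ell2^{1-m}$, so $m_{i+1}\asymp2^{m_i}$. Table 1 collects the results, with $\log^*$ denoting the iterated logarithm.

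**Table 1** Order of $K_N$. For $\lambda_1L\le\mu$, the optimal worst-case value of $\min_{n\le N}r_n/D_1$ has order $K_N^{-1/2}$.

| $\tau_n$ | $\bar\theta_n\equiv\theta<1$ | $\bar\theta_n\equiv1$ | Nondecreasing inertia can guarantee convergence |
|---|---|---|---|
| $n^{-a}$, $0\le a<1$ | $N^{1-a}$ | $N^{1-a/2}$ | yes |
| $n^{-1}$ | $\log N$ | $N^{1/2}$ | yes |
| $n^{-a}$, $1<a<2$ | bounded | $N^{1-a/2}$ | yes |
| $n^{-2}$ | bounded | $\log N$ | yes |
| $n^{-a}$, $a>2$ | bounded | $\log\log N$ | yes |
| $2^{-n}$ | bounded | $\log^*N$ | no |

**Example 5.3** *The condition of [13].* Suppose that $\{\theta_n\}\subset[0,1]$ satisfies (1.4) for all $n$, even with $\epsilon=0$ and without monotonicity. This forces $\theta_{n+1}<1$.

Let $f(T)=(2T-1)(T-1)$, which is increasing on $[1,\infty)$. Define $T_n\ge1$ by $f(T_n)=1/\tau_n-1$. Expanding both sides verifies the identity

$$(1-\theta)f(1+\theta T)=\theta(1+\theta)+\theta(1-\theta)f(T)-2\theta\big((1-\theta)T-1\big)^2.$$

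So (1.4) implies $1+\theta_{n+1}T_{n+1}\le T_n$, and iterating gives $t_{n+1}\le T_n$. Moreover,

$$\frac1{\tau_n}=\frac78T_n^2+\frac18(3T_n-4)^2\ge\frac78T_n^2.$$

Taking $\bar\theta_n=\theta_n$ in (3.2), we obtain

$$K_N\le1+3\sum_{n\le N}\tau_nT_n\le1+4\sum_{n\le N}\sqrt{\tau_n}.$$

By Theorem 4.5, no sequence satisfying (1.4) solves Example 4.3 when $\sum\sqrt{\tau_n}<\infty$. For $\tau_n=n^{-3}$, Theorem 4.7 still provides nondecreasing factors that work on every problem satisfying Assumption 3.1. In that case the obstruction is condition (1.4) and not monotonicity.

## 6 Conclusion

For prescribed relaxation factors in $(0,1]$ and inertial bounds in $[0,1]$, the integer $K_N$ decides whether the relaxed inertial Tseng method, started from rest, can be guaranteed to converge to a solution. When $\lambda_1L\le\mu$, it also gives the optimal worst-case order of the smallest residual and of the convergence exponent under an error bound. With restarts and inertial factors up to $1$, the assumption $\liminf\tau_n>0$ can be dropped. With freely chosen nondecreasing factors, its exact replacement is $\limsup\tau_n^{1/n}=1$.

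The numerical constants are not claimed to be sharp. The residual upper bound concerns the smallest residual and not the last one, and Theorem 4.7 gives no rate. Negative inertial factors and factors above $1$ are not covered.
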